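# Most Frugal Explanations on Graph Classes Closed under Topological Minors: A Classification for Every Cardinality Bound of at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

A most frugal explanation (MFE) in a Bayesian network is an explanation that is most probable, possibly in a tie, for as many assignments to the 'irrelevant' variables as possible. Kwisthout proved that a threshold variant of this problem is $\mathsf{NP^{PP^{PP}}}$-complete on unrestricted networks. We determine the complexity of MFE itself for every class of moral graphs closed under topological minors, and for every bound $c\ge3$ on the number of values per variable, including $c=\infty$. Five cases occur: the problem is solvable in polynomial time, or it is Turing-equivalent to $\mathsf{NP}$, $\mathsf{PP}$, $\mathsf{NP^{PP}}$ or $\mathsf{NP^{PP^{PP}}}$. Explicit graph families mark the boundaries. The hardest case needs only binary variables and planar graphs of maximum degree three, and the same is true of the threshold variant. We also show that MFE is $\mathsf{NP^{PP}}$-equivalent on trees of depth two with binary variables and no relevant intermediate variables.

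**Keywords:** Bayesian Abduction, Counting Hierarchy, Topological Minors, Treewidth, Computational Complexity

## 1. Introduction

Abduction in a Bayesian network asks which values of some hypothesis variables best account for an observation. Its usual formalization is the MAP problem, in which all other unobserved variables are summed out. MAP is $\mathsf{NP^{PP}}$-complete [14]. It remains $\mathsf{NP}$-hard on naive Bayes networks of unbounded cardinality [3] and on trees with three values per variable [4].

Kwisthout [9] proposed the Most Frugal Explanation (MFE) as an alternative. Only the intermediate variables that are deemed relevant are summed out. Each assignment to the others votes for the explanations that are most probable given that assignment, and an explanation with the most votes wins. Later work evaluated the associated sampling heuristic on benchmark networks [10] and derived an exact algorithm for suitably structured circuits [19].

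The main theorem of [9] states that a decision variant of MFE is $\mathsf{NP^{PP^{PP}}}$-complete. It leaves two matters open. The variant counts how often a probability exceeds a fixed threshold, so it does not describe the vote between competing explanations. Moreover, the theorem concerns unrestricted networks and does not tell which structures cause the hardness. We are not aware of a later completeness result that addresses either matter. We prove the following, counting a tied vote for each of the tied explanations.

1. Both the voting problem and the threshold variant are $\mathsf{NP^{PP^{PP}}}$-complete, already for binary variables and planar moral graphs of maximum degree three.

2. For every class of moral graphs closed under topological minors, and every cardinality bound $c\in\{3,4,\dots,\infty\}$, finding an MFE has one of five complexities. Which one depends only on whether $c$ is finite and on whether the class contains all paths, stars, combs, spiders or planar subcubic graphs.

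3. The voting problem is $\mathsf{NP^{PP}}$-complete on trees of depth two with binary variables and no relevant intermediate variables. MAP takes polynomial time on the networks used in this proof.

Section 2 collects the background on networks, graphs and counting classes. Section 3 states and proves the classification and then turns to parameterized complexity. Section 4 concludes. The hardness proof for paths uses a separate technique and is given in the Appendix.

## 2. Preliminaries

This section fixes notation and states the published results on which the proofs rely.

### 2.1. Bayesian networks

A Bayesian network consists of a directed acyclic graph on discrete variables and, for each variable, an explicit table of rational probabilities conditioned on its parents. Its *moral graph* joins two variables if they occur in a common table. Its *cardinality* is the largest number of values of a variable. We write $\Omega(\mathbf X)$ for the set of joint value assignments to $\mathbf X$.

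The variables are divided into evidence variables $\mathbf E$, explanation variables $\mathbf H$, relevant intermediate variables $\mathbf I^+$ and irrelevant intermediate variables $\mathbf I^-$. The observation $\mathbf e\in\Omega(\mathbf E)$ has positive probability. An *explanation* is an element of $\Omega(\mathbf H)$.

We describe networks on trees by non-negative rational *factors* on the vertices and edges. The *weight* of an assignment is the product of the factors. Unspecified entries are $1$, and a combination of values is forbidden by an entry $0$. If some weight is positive, message passing yields in polynomial time the conditional distribution of each variable given its parent towards a chosen root. The result is a Bayesian network whose moral graph is the tree and whose probabilities are proportional to the weights.

### 2.2. Graph classes

A *topological minor* of a graph is obtained by deleting vertices and edges and by suppressing vertices of degree two. To suppress a vertex is to delete it and make its two neighbors adjacent. We call a class of graphs *closed* if it contains all topological minors of its members. Every minor-closed class is closed.

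A *star* is a graph $K_{1,r}$. A *spider* with $r$ legs is $K_{1,r}$ with every edge subdivided once. A *comb* with $r$ teeth is a path on $r$ vertices, the *spine*, with one pendant vertex attached to each of them. A graph is *subcubic* if its maximum degree is at most three.

Graphs that exclude a fixed planar minor have bounded treewidth [15], and every subcubic minor of a graph is a topological minor of it [5]. Hence a closed class either contains all planar subcubic graphs or has bounded treewidth. Excluded planar minors were used to study probabilistic inference in [1].

### 2.3. Complexity theory

We use the class $\mathsf{PP}$ and the counting hierarchy [17, 18]. Marginal probabilities can be computed exactly in polynomial time with a $\mathsf{PP}$ oracle, and without an oracle if the treewidth is bounded. Toda's theorem [16], whose proof relativizes, gives for every oracle $A$

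$$\mathsf{PH}^A\subseteq\mathsf{PP}^{\mathsf{PH}^A}\subseteq \mathsf P^{\mathsf{PP}^A}. \tag{1}$$

A search problem is *$\mathcal C$-equivalent* if it can be solved in polynomial time with an oracle in $\mathcal C$, and every language in $\mathcal C$ can be decided in polynomial time using any solver for it. Completeness of decision problems refers to polynomial-time many-one reductions. Restrictions on the moral graph are promises on the input.

The problems Majsat, E-Majsat and E-MajMajsat are complete for $\mathsf{PP}$, $\mathsf{NP^{PP}}$ and $\mathsf{NP^{PP^{PP}}}$, respectively [11, 17, 18]. They ask whether a Boolean formula holds for most $y$; for some $x$ and most $y$; and for some $x$, most $y$ and most $z$. We use them in the following form.

**Lemma 1.** *Fix a language in one of these three classes. From an input one can compute in polynomial time an integer $k\ge3$ and a circuit $\phi$, defining counts $N(x)$ for $x\in\{0,1\}^n$, such that:*

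- *$N(x)=k$ if and only if $x_1=0$;*
- *the input belongs to the language if and only if $\max_xN(x)>k$.*

*For $\mathsf{PP}$ and $\mathsf{NP^{PP}}$, $N(x)$ is the number of $y$ with $\phi(x,y)=1$, and for $\mathsf{PP}$ we have $n=1$. For $\mathsf{NP^{PP^{PP}}}$, $N(x)$ is the number of $y$ such that $\phi(x,y,z)=1$ for most $z$, and this never holds for exactly half of the $z$.*

*Proof.* The complete problem asks whether $N_0(x')>2^{p-1}$ for some $x'$, where $N_0$ counts vectors $y$ of length $p\ge1$ and $x'$ is empty for Majsat. Add a bit to $y$ and a leading bit to $x'$, and modify the circuit so that $N(1,x')=2N_0(x')$ and $N(0,x')=2^p+1$. Take $k=2^p+1$.

In the third case, let $z$ have length $r\ge1$. With two more bits, change each inner count $t$ into $2t+2^r-1$. This number is odd, and it exceeds $2^{r+1}$ exactly when $t>2^{r-1}$. □

## 3. Most Frugal Explanations

An assignment $\mathbf i\in\Omega(\mathbf I^-)$ *votes for* an explanation $\mathbf h$ if

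$$\Pr(\mathbf h,\mathbf i,\mathbf e)=\max_{\mathbf h'}\Pr(\mathbf h',\mathbf i,\mathbf e)>0.$$

Let $\operatorname{votes}(\mathbf h)$ be the number of assignments that do so. Tied explanations each receive a vote, as in [19]. If assignments with $\Pr(\mathbf i,\mathbf e)=0$ were counted too, they would add the same amount to every explanation.

**Most Frugal Explanation (MFE)**
**Instance:** A Bayesian network, a partition $(\mathbf E,\mathbf H,\mathbf I^+,\mathbf I^-)$ of its variables, and evidence $\mathbf e$.
**Output:** An explanation that maximizes $\operatorname{votes}(\mathbf h)$.

**MFE-Votes**
**Instance:** An MFE instance and an integer $k$.
**Question:** Does some explanation receive more than $k$ votes?

The decision problem in [9, Theorem 6] is the following one.

**MFE-Threshold**
**Instance:** An MFE instance, an integer $k$ and a rational number $q$.
**Question:** Does some $\mathbf h$ satisfy $\Pr(\mathbf h,\mathbf i,\mathbf e)>q$ for more than $k$ assignments $\mathbf i$?

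**Example 2.** Take one binary explanation variable and one ternary irrelevant variable, with $\Pr(h_1,\cdot)=(2,4,1)/20$ and $\Pr(h_2,\cdot)=(1,3,9)/20$. Then $h_1$ wins by two votes to one. Yet for every $q$, the explanation $h_2$ exceeds $q$ at least as often as $h_1$ does.

Our main result is as follows. The value $c=\infty$ means that the cardinality is unrestricted.

**Theorem 3.** *Let $\mathcal G$ be a class of graphs closed under topological minors, and let $c\in\{3,4,\dots,\infty\}$. On networks with moral graph in $\mathcal G$ and cardinality at most $c$, the first applicable case below gives the complexity of* MFE.

1. *If $\mathcal G$ contains all planar subcubic graphs, it is $\mathsf{NP^{PP^{PP}}}$-equivalent.*
2. *If $\mathcal G$ contains all combs or all spiders, or if $c=\infty$ and $\mathcal G$ contains all stars, it is $\mathsf{NP^{PP}}$-equivalent.*
3. *If $\mathcal G$ contains all stars, it is $\mathsf{PP}$-equivalent.*
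4. *If $\mathcal G$ contains all paths, it is $\mathsf{NP}$-equivalent.*
5. *Otherwise it is solvable in polynomial time.*

*In cases 1, 2 and 4,* MFE-Votes *is complete for the class named.*

The proof is assembled at the end of Section 3.3. Most of the reductions follow one pattern.

**Definition 4.** Let $N$ and $k$ be as in Lemma 1. An MFE instance *tallies* $N$ if it comes with numbers $a\ge0$ and $b>0$, and has explanations $\mathbf h_x$ from which $x$ can be read off, such that

$$\operatorname{votes}(\mathbf h_x)=a+bN(x)$$

and every other explanation has fewer than $a+bk$ votes.

For such an instance, MFE-Votes with bound $a+bk$ decides the given language. Also, every most frugal explanation is an $\mathbf h_x$ with $N(x)$ maximal, and its bit $x_1$ decides the language. A polynomial-time construction that tallies $N$ therefore proves hardness of both problems.

### 3.1. Complexity Analysis: The Role of Treewidth

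A circuit becomes a Bayesian network when its inputs are made uniform roots and its gates deterministic variables, as in [9, 14]. We need a version of this construction with a planar subcubic moral graph.

Use gates of fan-in at most two, and draw the circuit with all wires directed downwards. Replace each crossing by a planar crossover circuit of constant size [13]. Implement all fan-out by binary trees of copy nodes, and finally subdivide every wire by a copy node.

Moralization now adds only the edges between the two parents of a gate. Each such parent had degree two and gains one edge. The gate has degree at most three, so its two incoming edges are consecutive in the drawing, and the new edge can be drawn alongside them. The moral graph is thus planar and subcubic.

**Theorem 5.** MFE-Votes *and* MFE-Threshold *are $\mathsf{NP^{PP^{PP}}}$-complete, and* MFE *is $\mathsf{NP^{PP^{PP}}}$-equivalent. This remains true for binary variables and planar subcubic moral graphs. For any fixed bound on the treewidth, both decision problems belong to $\mathsf{NP^{PP}}$, and* MFE *is solvable in polynomial time with an $\mathsf{NP^{PP}}$ oracle.*

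*Proof.* We begin with membership. The relation '$\mathbf i$ votes for $\mathbf h$' belongs to $\mathsf{coNP^{PP}}$, since it quantifies universally over the competitors of $\mathbf h$. For a given $\mathbf h$, the test $\operatorname{votes}(\mathbf h)>k$ therefore belongs to $\mathsf{PP^{NP^{PP}}}$. By (1), this class is contained in $\mathsf{P^{PP^{PP}}}$. Guessing $\mathbf h$ gives membership in $\mathsf{NP^{PP^{PP}}}$.

With bounded treewidth the innermost oracle is not needed, and we obtain $\mathsf{NP^{PP}}$. The same arguments apply to MFE-Threshold, without the universal quantifier. They also apply when part of $\mathbf h$ is prescribed. Binary search on $k$, followed by fixing the explanation variables one at a time, then solves MFE.

For hardness, take $\phi(x,y,z)$ from Lemma 1. Apply the planar construction to the circuit with outputs

$$x,\qquad F=\phi(x,y,z),\qquad (y_j\wedge\neg F)_j .$$

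Let $\mathbf H$ consist of separate nodes holding these outputs. The inputs $x$ and $y$ form $\mathbf I^-$, and all remaining nodes form $\mathbf I^+$.

Given $(x,y)$, only the explanations $\mathbf h_x=(x,1,0\cdots0)$ and $(x,0,y)$ can have positive probability. The first receives the vote if most $z$ satisfy $\phi$, and the second receives it otherwise. Hence $\operatorname{votes}(\mathbf h_x)=N(x)$, and every other explanation has at most one vote. The instance tallies $N$.

For MFE-Threshold, apply the construction to $\phi$ alone. Let the inputs $x$ form $\mathbf H$ and the inputs $y$ form $\mathbf I^-$, observe $F=1$, and let the other nodes be relevant. Take $q=2^{-|x|-|y|-1}$. Then $\Pr(x,y,F=1)>q$ holds for exactly $N(x)$ vectors $y$. □

### 3.2. Complexity Analysis: Spiders, Combs and Stars

On a tree we cannot evaluate a circuit gate by gate. We encode its correctness in a single product, which competing explanations then compare with $1$. Encoding equations by primes is familiar from the Subset Product problem [6]. Sign symmetry was used in [2] to prove hardness of the same-decision probability, and threshold counting for subset sums is studied in [8].

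**Lemma 6.** *Let $\phi(x,y)$ be a circuit with $x\in\{0,1\}^n$, and let $N(x)$ count the $y$ that satisfy it. In polynomial time one can compute $m$, $M=n+m+1$, and positive rationals defining*

$$\rho(u)=\gamma\prod_{j=1}^{n+m}\mu_j^{u_j},\qquad 
\sigma(x,s)=\prod_{j=1}^n\lambda_{j,x_j}^{s_j}\prod_{j=n+1}^M\lambda_j^{s_j},$$

*where $u=(x,z)\in\{0,1\}^{n+m}$ and $s\in\{-1,1\}^M$, such that for every $x$:*

- *(a) $\rho(x,z)=1$ for exactly $N(x)$ vectors $z$;*
- *(b) $\sigma(x,s)\ge1$ for exactly $2^{M-1}+N(x)$ vectors $s$.*

*Proof.* We may assume that all gates are NAND gates. For bits $g,g',g''$, we have $g=\operatorname{NAND}(g',g'')$ if and only if $g'+g''+2g-t-2=0$ for a bit $t$, which is then unique. Let $z$ consist of $y$, the gate values and these slack bits. Add an equation that sets the output to $1$. For each $x$, the resulting linear equations $r_l(x,z)=0$ have exactly $N(x)$ solutions.

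Choose distinct primes $p_l$ of polynomial size, and put $\rho=\prod_lp_l^{r_l}$. Unique factorization gives (a).

Choose further primes $\pi_1,\dots,\pi_n$, and put

$$\lambda_{j,\beta}=\pi_j\mu_j^{2\beta}\ \ (j\le n),\qquad \lambda_j=\mu_j\ \ (n<j<M),\qquad 
\lambda_M=\frac{\gamma^2\prod_{n<j<M}\mu_j}{\prod_{j\le n}\pi_j}.$$

The exponent of $\pi_j$ in $\sigma$ is $s_j-s_M$, so $\sigma=1$ requires $s_1=\dots=s_n=s_M$. If these signs are positive and $s_{n+j}=2z_j-1$ for $j\le m$, then $\sigma(x,s)=\rho(x,z)^2$. Negating $s$ inverts $\sigma$. Thus $\sigma=1$ for exactly $2N(x)$ vectors, and $\sigma>1$ for half of the others. This gives (b). □

Let $\Delta$ be twice the product of the numerators and denominators of $\gamma$, all $\mu_j$, all $\lambda_{j,\beta}$ and all $\lambda_j$. Put $\theta=1-1/(2\Delta)$. Any product $\xi$ of these numbers with exponents in $\{-1,0,1\}$ is a positive multiple of $1/\Delta$, and satisfies

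$$1/\Delta\le\xi\le\Delta,\qquad \xi<1\ \Longrightarrow\ \xi<\theta. \tag{2}$$

**Theorem 7.** MFE *and* MFE-Votes *are $\mathsf{NP^{PP}}$-hard on spiders of cardinality three, on combs of cardinality three, and on stars of unrestricted cardinality. They are $\mathsf{PP}$-hard on stars of cardinality three.*

*Proof.* In each case we apply Lemma 6 to the circuit of Lemma 1 and construct an instance without evidence that tallies $N$.

*Spiders.* The center is an explanation variable $R\in\{-1,0,1\}$. For $j\le n+m$, leg $j$ consists of an explanation variable $X_j\in\{0,1,*\}$ and an irrelevant binary leaf $U_j$. The factors are as follows.

- The edge $X_jU_j$ requires $X_j\in\{U_j,*\}$.
- The edge $RX_j$ requires $X_j=*$ if $R=0$ and $j>n$. Otherwise it requires $X_j\ne*$ and has the value $\mu_j^{RX_j}$.
- The center has the factor $\gamma^R$ for $R=\pm1$, and $1/\theta$ for $R=0$.

Given the leaves $u=(x,z)$, each value of $R$ extends to exactly one explanation of positive weight. The three weights are

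$$w_1(u)=\rho(u),\qquad w_{-1}(u)=1/\rho(u),\qquad w_0(u)=1/\theta .$$

By (2), $R=0$ wins exactly when $\rho(u)=1$. So $\mathbf h_x=(0,x,*\cdots*)$ has $N(x)$ votes. An explanation with $R\ne0$ records all of $u$ and has at most one vote.

*Stars of unrestricted cardinality.* As in [3], we let the center select a term of a sum. The variables $R$, $X_j$ and $U_j$ keep their roles but all become leaves. Put $t_j(r,\beta)=*$ if $r=0$ and $j>n$, and $t_j(r,\beta)=\beta$ otherwise.

The center is a relevant variable with values $(r,j,\beta)$, where $r\in\{-1,0,1\}$, $j\le n+m$ and $\beta\in\{0,1\}$. Such a value requires $R=r$, $U_j=\beta$ and $X_j=t_j(r,\beta)$. It contributes the weight $w_r(u)$, which is a product of vertex and edge factors. Summing out the center gives

$$w_R(u)\cdot\bigl|\{j: X_j=t_j(R,u_j)\}\bigr| .$$

For fixed $R$ and $u$, this is maximal only if all $X_j$ match. The votes are therefore the same as on the spider.

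*Combs.* The spine consists of explanation variables, and the teeth are irrelevant and binary. Every value of a spine variable belongs to track $A$ or track $B$, and the spine edges require equal tracks. One vertex factor gives track $B$ the weight $\theta$. The spine has three parts.

- For each $j\le n$ there are two consecutive variables with values $A_0,A_1,B$, which are required to be equal. The first has a tooth $x_j$ and allows $A_\beta$ only if $\beta=x_j$. The second has a tooth $s_j$, which gives $A_\beta$ the factor $\lambda_{j,\beta}^{s_j}$.
- For each $j$ with $n<j\le M$ there is a variable with values $A,B$. Its tooth $s_j$ gives $A$ the factor $\lambda_j^{s_j}$.
- There are $n+1$ variables with values $A,B_0,B_1$. Each allows $B_\beta$ only if its tooth has the value $\beta$.

Given the teeth, exactly two explanations have positive weight. The one on track $A$, denoted $\mathbf h_x$, records only $x$ and has weight $\sigma(x,s)$. The one on track $B$ records the last $n+1$ teeth and has weight $\theta$. By (2) and Lemma 6(b),

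$$\operatorname{votes}(\mathbf h_x)=2^{n+1}\bigl(2^{M-1}+N(x)\bigr).$$

An explanation on track $B$ has at most $2^{n+M}$ votes, so the instance tallies $N$.

*Stars of cardinality three.* Here $n=1$. The center $R\in\{0,1,*\}$ is the only explanation variable. The irrelevant leaves are the signs $s_1,\dots,s_M$ and two bits $t,t'$. A value $R=x\in\{0,1\}$ requires $t=x$ and has weight $\sigma(x,s)$. The value $*$ requires $t'=1$ and has weight $\theta$. Adding the cases $t'=0$ and $t'=1$ gives

$$\operatorname{votes}(x)=2^M+2^{M-1}+N(x),\qquad \operatorname{votes}(*)=2^M-N(0)-N(1).$$

This instance also tallies $N$. □

### 3.3. Complexity Analysis: Excluding Combs and Spiders

The remaining upper bounds rest on a structural fact. A connected graph without large combs and spiders consists of a small core, paths attached to the core, and independent vertices whose neighbors all lie in the core.

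**Lemma 8.** *For every $r$ there is a constant $b$ with the following property. Let $G$ be connected, and suppose that neither the comb with $r$ teeth nor the spider with $r$ legs is a topological minor of $G$. Then one can find in polynomial time disjoint vertex sets $L$ and $W$ such that:*

- *$L$ is independent, and all neighbors of its vertices lie in $W$;*
- *$|W|\le b$, and $G-L$ has maximum degree at most $b$;*
- *every vertex outside $L\cup W$ has degree at most two in $G$.*

*If $G$ also excludes $K_{1,r}$, one can take $L=\varnothing$.*

*Proof.* First consider any tree in $G$ of maximum degree at most $d$. A path in this tree has fewer than $r$ interior vertices of degree at least three, since otherwise it yields a comb. Rooting the tree shows that

$$\text{the tree has at most } d^{\,r}+1 \text{ leaves.} \tag{3}$$

We may assume that $G$ has at least two vertices. Let $T$ be a depth-first search tree, and let $L$ be its set of childless vertices. Every edge of $G$ joins an ancestor to a descendant, so $L$ is independent. The tree $T-L$ spans $G-L$.

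Every vertex $v$ has at most $3r$ neighbors outside $L$. Suppose it had more, and choose a child $u'$ for each such neighbor $u$. At least $3r$ of the edges $uu'$ avoid $v$, and each of them meets at most two others. Hence $r$ of them are disjoint. Together with $v$ they form a spider, a contradiction.

Let $W_1$ be the set of vertices of degree at least three in $G-L$. It has a subset of size at least $|W_1|/(9r^2+1)$ whose members are at pairwise distance at least three in $G-L$. The stars around these vertices are disjoint, so they extend to a spanning tree of $G-L$. A tree has more leaves than vertices of degree at least three. Thus (3) bounds $|W_1|$.

Let $W_2$ be the set of neighbors of $L$, and take a maximal matching between $L$ and $W_2$. Adding the matching to $T-L$ gives a tree of maximum degree at most $3r+1$ with a leaf for every matching edge. By (3), the matching has bounded size. Every vertex of $W_2$ is adjacent to a matched vertex of $L$, and such vertices have degree at most $3r$. So $|W_2|$ is bounded as well.

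Take $W=W_1\cup W_2$. If $G$ excludes $K_{1,r}$, its degrees are below $r$ and $|L|\le r|W|$. We can then move $L$ into $W$. □

There may still be exponentially many assignments to the explanation variables in $L$. A convexity argument will show that, for fixed cardinality, polynomially many counts suffice to evaluate all of them.

**Theorem 9.** *Let $\mathcal G$ be a closed class that omits some comb and some spider, and consider networks with moral graph in $\mathcal G$.*

- *(a) If $\mathcal G$ also omits some star, then* MFE-Votes *belongs to $\mathsf{NP}$, and* MFE *is solvable in polynomial time with an $\mathsf{NP}$ oracle. No cardinality bound is needed.*
- *(b) For every fixed cardinality bound $c$,* MFE *is solvable in polynomial time with a $\mathsf{PP}$ oracle.*

*Proof.* **Simplification.** Regard the tables as factors on cliques, and scale them to integers. Substitute the evidence and delete $\mathbf E$. Then apply the following two rules for as long as possible.

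1. If a variable in $\mathbf I^+$ has degree at most two, multiply the factors containing it and sum it out.
2. If a variable in $\mathbf H$ has degree at most two and all its neighbors lie in $\mathbf H$, multiply the factors containing it and maximize it out.

Both rules produce a topological minor, so the graph stays in $\mathcal G$. Each new entry is at most the product of all domain sizes and all largest table entries, and thus has polynomial length.

Rule 1 changes no vote. For rule 2, consider an explanation of the reduced instance. Extend it by a value that maximizes the product of the factors containing the removed variable. This choice does not depend on $\mathbf i$, so the extension has the same voters. Any other extension has none. It therefore suffices to solve the reduced instance. Votes multiply over connected components, so we may assume that its graph $G$ is connected.

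**Decomposition.** Take $L$ and $W$ from Lemma 8, and let $Y$ be the set of variables outside $L\cup W\cup\mathbf I^-$. By rule 1, $Y\subseteq\mathbf H$. By rule 2, each variable of $Y$ has at most one neighbor in $Y$. The components of $G[Y]$ thus have at most two vertices.

Let $C_0$ consist of $W$ and the components of $G[Y]$ adjacent to $W$. Let $C$ consist of $C_0$ and its neighbors outside $L$. Then $|C|$ is bounded, and $C\setminus C_0\subseteq\mathbf I^-$. Every other component $K$ of $G[Y]$ has at most two neighbors, all in $\mathbf I^-\setminus(L\cup W)$.

Up to a constant, $\Pr(\mathbf h,\mathbf i,\mathbf e)$ is a product of the following terms:

- a term $w_0(\mathbf h_L,\mathbf h_C,\mathbf i_L,\mathbf i_C)$, obtained by multiplying the factors that meet $L\cup C_0$ and summing out $\mathbf I^+$;
- for each other component $K$, a term on $K$ and its neighbors;
- factors on variables of $\mathbf I^-\setminus L$ only.

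No explanation variable occurs in two terms. Hence $\mathbf i$ votes for $\mathbf h$ exactly when every term is positive and is maximal over its own explanation variables.

Let $T(\mathbf h_L,\mathbf h_C,\mathbf i_C)$ count the $\mathbf i_L$ for which this holds for $w_0$. Let $R(\mathbf h,\mathbf i_C)$ count the assignments to $\mathbf I^-\setminus(L\cup C)$ for which it holds for all other terms. Then

$$\operatorname{votes}(\mathbf h)=\sum_{\mathbf i_C}T(\mathbf h_L,\mathbf h_C,\mathbf i_C)\,R(\mathbf h,\mathbf i_C). \tag{4}$$

The sum has polynomially many terms. The constraints defining $R$ can be tabulated directly, and each variable counted by $R$ shares constraints with at most two others. Variable elimination therefore computes $R$ in polynomial time.

**Part (a).** Here $L=\varnothing$, and $T$ is found by enumerating the assignments to $C$. By (4), $\operatorname{votes}(\mathbf h)$ is computable in polynomial time. Both claims follow.

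**Part (b).** The number $D=|\Omega(W)|$ is now bounded. Write $\mathbf a=(\mathbf h_C,\mathbf i_C)$. Since $L$ is independent and has all its neighbors in $W$,

$$w_0=\sum_{\omega\in\Omega(W)}\Lambda_\omega(\mathbf a,\mathbf i_L)\,F_\omega(\mathbf h_L),\qquad 
F_\omega(\mathbf h_L)=\prod_{V\in L\cap\mathbf H}f_V(\omega,\mathbf h_V).$$

Here $f_V$ is the product of the factors containing $V$. The coefficient $\Lambda_\omega\ge0$ collects the other factors, summed over $L\cap\mathbf I^+$, and is zero if $\omega$ disagrees with $\mathbf a$. Both vectors are computable in polynomial time.

Call an integer *active* if it equals $F_\omega(\mathbf h_L)$ for some $\omega,\mathbf a,\mathbf i_L,\mathbf h_L$ such that $(\mathbf h_L,\mathbf h_C)$ maximizes $w_0$ and $\Lambda_\omega F_\omega>0$. We claim that only polynomially many integers are active.

Fix such a maximizer, and put $S=\{\omega:\Lambda_\omega F_\omega>0\}$. For each $V\in L\cap\mathbf H$, let $P_V\subset\mathbb R^S$ consist of the vectors $(\log f_V(\omega,v))_{\omega\in S}$, for those values $v$ that make all these factors positive. Let $P_S$ be the Minkowski sum of the sets $P_V$.

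The point $(\log F_\omega(\mathbf h_L))_{\omega\in S}$ maximizes the function

$$\eta\longmapsto\sum_{\omega\in S}\Lambda_\omega e^{\eta_\omega}$$

over $P_S$. Indeed, a better point would give a larger $w_0$, because the terms outside $S$ are non-negative and vanish at $\mathbf h_L$. The function is strictly convex, so the point is a vertex of the convex hull of $P_S$.

We count these vertices in the standard way [7]. Each is the unique maximizer of some generic linear functional. This maximizer is determined by the order that the functional induces on each $P_V$, and hence by a cell in an arrangement of at most $|L|c^2$ hyperplanes. There are at most $(|L|c^2+1)^D$ cells. Summing over $S$ and $\omega$, at most $D\,2^D(|L|c^2+1)^D$ integers are active. This proves the claim. The logarithms serve only for this bound and are never computed.

Whether some active integer has a given binary prefix is a question in $\mathsf{NP^{NP}}$. By (1), we can list all active integers in polynomial time with a $\mathsf{PP}$ oracle.

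Let $\widetilde F(\mathbf h_L)$ be $F(\mathbf h_L)$ with its inactive entries replaced by zero. Then $\mathbf i_L$ is counted by $T(\mathbf h_L,\mathbf a)$ if and only if

$$\bigl\langle\Lambda(\mathbf a,\mathbf i_L),\widetilde F(\mathbf h_L)\bigr\rangle=\max_{\mathbf h'_L,\mathbf h'_C}w_0(\mathbf h'_L,\mathbf h'_C,\mathbf i_L,\mathbf i_C)>0. \tag{5}$$

For the forward direction, every entry that contributes at a maximizer is active. For the converse, $\widetilde F\le F$ entrywise.

Consequently $T$ depends on $\mathbf h_L$ only through $\widetilde F(\mathbf h_L)$. There are polynomially many assignments $\mathbf a$, and polynomially many vectors of length $D$ whose entries are active or zero. For each pair, count the $\mathbf i_L$ that satisfy (5) with this vector in place of $\widetilde F(\mathbf h_L)$. The condition belongs to $\mathsf{P^{NP}}$, so by (1) and binary search a $\mathsf{PP}$ oracle suffices.

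Given the list of active integers and this table of counts, (4) evaluates any explanation in polynomial time. An $\mathsf{NP}$ oracle, and hence a $\mathsf{PP}$ oracle, then finds an optimal one. □

*Proof of Theorem 3.* Case 1 follows from Theorem 5. In all other cases the treewidth is bounded, so case 2 follows from Theorems 5 and 7.

In case 3, $c$ is finite and $\mathcal G$ omits a comb and a spider, so Theorems 7 and 9(b) apply. In case 4, $\mathcal G$ also omits a star. The upper bound is Theorem 9(a), and the lower bound is Theorem 11 in the Appendix.

In case 5, degrees and path lengths are bounded. All connected components then have bounded size and can be solved separately by enumeration. □

### 3.4. Parameterized Complexity

The sampling algorithm of [9] is efficient when the treewidth, the cardinality and $|\mathbf I^+|$ are small and, in addition, the vote is decisive. We now show that without the last condition the problem is $\mathsf{NP^{PP}}$-complete already for treewidth one, cardinality two and $\mathbf I^+=\varnothing$.

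Take the $\mathsf{NP^{PP}}$ case of Lemma 1 and the numbers from Lemma 6. Put $\Gamma=2\Delta$ and $\ell=3n+1$. The root is a binary explanation variable $R$, with factor $\Gamma^{-n}$ for $R=1$ and $\theta$ for $R=0$. All leaves are irrelevant. The root has three kinds of children.

- For $n<j\le M$ there is a sign leaf $s_j$, which gives $R=1$ the factor $\lambda_j^{s_j}$.
- For $j\le n$ and $\beta\in\{0,1\}$ there is a binary explanation variable $X_{j,\beta}$, called a *switch*. It has three leaves: two bits and a sign $s_{j,\beta}$. The value $X_{j,\beta}=1$ requires that $R$ and both bits equal $1$, and it has the factor $\Gamma\lambda_{j,\beta}^{s_{j,\beta}}$.
- There are $\ell$ binary explanation variables, called *recorders*, with one binary leaf each. The value $1$ of a recorder requires that $R=0$ and that its leaf equals $1$. It has the factor $1+1/(4\Delta\ell)$.

**Theorem 10.** MFE-Votes *is $\mathsf{NP^{PP}}$-complete, and* MFE *is $\mathsf{NP^{PP}}$-equivalent, on trees of depth two with binary variables, $\mathbf E=\mathbf I^+=\varnothing$, and all irrelevant variables at leaves.*

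*Proof.* Membership follows from Theorem 5. For hardness we show that the construction tallies $N$.

Fix the leaves, and let $S$ be the set of switches whose two bits equal $1$. By (2), every switch factor is at least $2$. The best explanation with $R=1$ therefore turns on exactly the switches in $S$. Call it $\mathbf h_S$. Its weight is $\Gamma^{|S|-n}\sigma_S$, where

$$\sigma_S=\prod_{(j,\beta)\in S}\lambda_{j,\beta}^{s_{j,\beta}}\prod_{j>n}\lambda_j^{s_j}.$$

The best explanation with $R=0$ copies the recorder leaves. Its weight is at least $\theta$ and at most $\theta e^{1/(4\Delta)}<1$. By (2), $\mathbf h_S$ loses if $|S|<n$ and wins if $|S|>n$. If $|S|=n$, it wins exactly when $\sigma_S\ge1$.

Now choose the leaves uniformly at random. A given set $S$ occurs with probability $\kappa\,3^{\,n-|S|}$, where $\kappa=(3/16)^n$, independently of the signs. The share of the votes that goes to $\mathbf h_S$ is as follows.

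- If $|S|<n$, it is zero. If $|S|>n$, it is at most $\kappa/3$.
- Suppose that $|S|=n$ and that, for some $j$, $S$ contains neither $(j,0)$ nor $(j,1)$. The exponent of $\pi_j$ in $\sigma_S$ is then $-s_M$, so $\sigma_S\ne1$. By sign symmetry, the share is $\kappa/2$.
- Otherwise $S=\{(j,x_j):j\le n\}$ for some $x$. By Lemma 6(b), the share is $\kappa/2+\kappa2^{-M}N(x)$.

Finally, an explanation with $R=0$ has a share of at most $2^{-\ell}\le\kappa/2$. □

### 3.5. Discussion

Table 1 lists the outcome for some common network shapes.

| Moral graphs | Fixed $c\ge3$ | $c=\infty$ |
|---|---|---|
| Components of bounded size | polynomial | polynomial |
| Paths | $\mathsf{NP}$ | $\mathsf{NP}$ |
| Stars (naive Bayes) | $\mathsf{PP}$ | $\mathsf{NP^{PP}}$ |
| Combs, spiders, or all trees | $\mathsf{NP^{PP}}$ | $\mathsf{NP^{PP}}$ |
| Planar subcubic graphs, or all graphs | $\mathsf{NP^{PP^{PP}}}$ | $\mathsf{NP^{PP^{PP}}}$ |

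*Table 1: The complexity of finding a most frugal explanation, up to polynomial-time Turing equivalence.*

Exact MFE can be hard on networks where MAP is easy. On a path with all intermediate variables marginalized, the two rules in the proof of Theorem 9 eliminate every variable and so solve MAP. In the networks of Theorem 10, summing out the leaves reduces MAP to a maximization on a tree. In both cases the difficulty comes entirely from replacing a sum by a vote.

The treatment of ties matters for only one of our lower bounds. In the voting instances of Theorems 5, 7 and 10, every assignment to $\mathbf I^-$ has positive probability and a unique best explanation. Those lower bounds hold under any tie-breaking rule. The reduction for paths does use ties, as well as assignments of probability zero.

## 4. Conclusion

We have classified MFE on all graph classes closed under topological minors, for every cardinality bound of at least three and with ties credited to every tied explanation. Among these classes, the complexity found in [9] occurs exactly for those of unbounded treewidth, unless $\mathsf{NP^{PP}}=\mathsf{NP^{PP^{PP}}}$. Below that level, the boundaries are drawn by four families of trees.

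For binary variables we have not obtained a full classification. All upper bounds remain valid, and Theorems 5 and 10 give hardness at the two highest levels. The complexity on binary paths and combs is left open. We also leave open whether MFE-Votes is many-one complete for a standard class in case 3 of Theorem 3.

## Appendix: MFE is NP-hard on paths of cardinality three

On a path, the number of votes is a product of matrices selected by the explanation. Related maximization problems are $\mathsf{NP}$-hard for hidden Markov models [12] and, by a reduction from Partition, for binary polytrees [3]. The additional difficulty here is that the matrices are $0/1$ matrices of order at most three, and that every choice between them must arise from a vote.

We also reduce from Partition [6]: given positive integers $d_1,\dots,d_n$ with $n\ge2$, are there signs $t_j$ with $\sum_jt_jd_j=0$?

**Count vectors.** The path has only explanation variables and irrelevant variables. Each explanation variable lies between two irrelevant ones and has positive factors. Thus $\mathbf i$ votes for $\mathbf h$ exactly when it violates no factor and each value in $\mathbf h$ is optimal given its two neighbors.

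Fix $\mathbf h$ and read the path from left to right. The *count vector* of an irrelevant variable gives, for each of its values, the number of assignments up to that variable that end in this value and meet the conditions so far. The entries of the last count vector sum to $\operatorname{votes}(\mathbf h)$.

A $0/1$ factor between adjacent irrelevant variables applies an arbitrary $0/1$ matrix with at most three rows and columns. We can therefore copy, add, permute and discard entries. Using the third entry as temporary storage, we can also multiply either of two entries by a fixed positive integer.

**The choice block.** A block transforms a count vector $(y_1,y_2)$ in five steps. In steps 2 and 4, $a$ and $b$ denote the values of the left and right neighbors of an explanation variable.

1. Form $(2y_1,y_2,y_1)$.
2. Insert a binary explanation variable between $a\in\{1,2,3\}$ and $b\in\{1,2\}$. Its value $0$ has weight $b$, and its value $1$ has weight $a$. The two values give $(2y_1,\,2y_1+y_2)$ and $(3y_1+y_2,\,y_1+y_2)$, respectively.
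3. Map the result $(o_1,o_2)$ to $(z_1,z_2)=(o_1+15o_2,\,11o_1)$.
4. Insert a binary explanation variable between $a\in\{1,2\}$ and $b\in\{1,2,3\}$. Its value $0$ has weight $b$, and its value $1$ has weight $a+\frac12$. The two values give $(0,z_1,z_1+z_2)$ and $(z_1+z_2,z_2,0)$, respectively.
5. Add the third entry to the first, and discard the third.

Indexed by the two explanation values, the block applies one of the matrices

$$G_{00}=\begin{pmatrix}54&15\\32&15\end{pmatrix},\quad 
G_{11}=\begin{pmatrix}51&27\\33&11\end{pmatrix},\quad 
G_{01}=\begin{pmatrix}54&15\\22&0\end{pmatrix},\quad 
G_{10}=\begin{pmatrix}51&27\\18&16\end{pmatrix}.$$

Put

$$P=\begin{pmatrix}4&2\\1&-5\end{pmatrix},\qquad Q=\begin{pmatrix}1&3\\13&-21\end{pmatrix}.$$

Direct multiplication shows that the four matrices $Y=QGP/660$ are, in the same order,

$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
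\frac14\begin{pmatrix}3&1\\7&-3\end{pmatrix},\quad\frac14\begin{pmatrix}3&-1\\7&3\end{pmatrix}. \tag{6}$$

In these coordinates, equal values choose between the identity and a reflection. Unequal values reduce the leading entry to $3/4$.

**The links.** Put $S=\sum_jd_j$, $\varepsilon=2^{-4n-10}$ and $\delta=\varepsilon^{n+1}/S^2$. For $j\le n$ define

$$X_j=\begin{pmatrix}1&0\\0&\varepsilon^{j+1}\end{pmatrix}
\begin{pmatrix}1&-\delta d_j\\ \delta d_j&1\end{pmatrix}
\begin{pmatrix}1&0\\0&\varepsilon^{-j}\end{pmatrix},\qquad A_j=PX_jQ .$$

Let $e_1=(1,0)^{\top}$. Every entry of $X_j-e_1e_1^{\top}$ has absolute value at most $\varepsilon$. Hence $A_j$ is entrywise within $144\varepsilon$ of $\left(\begin{smallmatrix}4&12\\1&3\end{smallmatrix}\right)$, and in particular it is positive. Also $0<\det A_j\le2640\varepsilon$.

We implement $A_j$ approximately, up to a positive scalar. Write $\operatorname{Lo}(\tau)=\left(\begin{smallmatrix}1&0\\ \tau&1\end{smallmatrix}\right)$ and $\operatorname{Up}(\tau)=\operatorname{Lo}(\tau)^{\top}$. Doubling one entry implements $\operatorname{diag}(2,1)$ or, up to a scalar, its inverse. Conjugating a single addition by powers of this matrix gives $\operatorname{Lo}(2^e)$ and $\operatorname{Up}(2^e)$ for any integer $e$. Products of these give $\operatorname{Lo}(\tau)$ and $\operatorname{Up}(\tau)$ for every positive dyadic rational $\tau$, up to a known power of two. The number of variables needed is polynomial in the length of $\tau$.

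For an integer $e$, write $A_j=\nu\operatorname{diag}(2^e,1)B$ with $\nu>0$ and $\det B=1$. The product $B_{11}B_{22}$ equals $(A_j)_{11}(A_j)_{22}/\det A_j$, which exceeds $6$. Changing $e$ by one changes $B_{11}$ by a factor $\sqrt2$. We can thus choose $e$, of polynomial magnitude, so that $2\le B_{11}<3$, and then $B_{22}>2$. We have

$$B=\operatorname{Lo}\!\Bigl(\frac{B_{22}-1}{B_{12}}\Bigr)\operatorname{Up}(B_{12})\operatorname{Lo}\!\Bigl(\frac{B_{11}-1}{B_{12}}\Bigr).$$

The three parameters are positive and lie between $2^{-p}$ and $2^{p}$ for a polynomially bounded $p$. Round them to dyadic rationals with relative error at most $\delta^2/(1000n)$. This takes polynomial time and defines link $j$.

The complete path first produces the count vector $(21,13)$. It continues with link $1$, a block, link $2$, a block, and so on up to link $n$. Finally it replaces the count vector $(y_1,y_2)$ by one whose only non-zero entry is $5y_1+2y_2$.

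**Theorem 11.** MFE *and* MFE-Votes *are $\mathsf{NP}$-hard on paths of cardinality three, even if $\mathbf E=\mathbf I^+=\varnothing$.*

*Proof.* Let $Y_1,\dots,Y_{n-1}$ be the matrices from (6) that $\mathbf h$ selects, and put

$$f(\mathbf h)=e_1^{\top}X_nY_{n-1}X_{n-1}\cdots Y_1X_1e_1 .$$

We have $Q(21,13)^{\top}=60e_1$ and $(5,2)P=22e_1^{\top}$. Without rounding, the construction would therefore give $Zf(\mathbf h)$ votes. The constant $Z>0$ is independent of $\mathbf h$ and can be computed to any polynomial number of bits in polynomial time.

All matrices applied along the path are non-negative, so the relative errors of the $3n$ rounded parameters at worst multiply. Hence

$$\operatorname{votes}(\mathbf h)=Zf(\mathbf h)(1+\eta_{\mathbf h}),\qquad|\eta_{\mathbf h}|\le\delta^2/100. \tag{7}$$

Suppose first that some block has unequal values. In the maximum row sum norm, $\|X_j\|\le2$, $\|Y_j\|\le4$ and $\|X_j-e_1e_1^{\top}\|\le2\varepsilon$. Replacing every $X_j$ by $e_1e_1^{\top}$ thus changes $f$ by at most $2n\varepsilon8^{n-1}\le2^{-10}$. After this replacement, $f$ is the product of the leading entries of the $Y_j$, which is at most $3/4$. So $f(\mathbf h)<0.8$.

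Suppose next that all blocks have equal values, so that $Y_j=\operatorname{diag}(1,s_j)$ with $s_j=\pm1$. The powers of $\varepsilon$ then cancel. Identify $\mathbb R^2$ with $\mathbb C$. The middle factor of $X_j$ multiplies by $1+\mathrm i\delta d_j$, and the reflection is complex conjugation. With $t_j=s_j\cdots s_{n-1}$ and $t_n=1$, we obtain

$$f(\mathbf h)=\operatorname{Re}\prod_{j=1}^n(1+\mathrm i\,t_j\delta d_j)
=f_0-\frac{\delta^2}{2}\Bigl(\sum_jt_jd_j\Bigr)^2+\zeta,$$

where $f_0=1+\frac{\delta^2}2\sum_jd_j^2$ and

$$|\zeta|\le\sum_{l\ge2}\frac{(\delta S)^{2l}}{(2l)!}\le(\delta S)^4\le\frac{\delta^2}8 .$$

Every sign vector with $t_n=1$ arises in this way. If the Partition instance has a solution, some explanation therefore has $f\ge f_0-\delta^2/8$. If it has none, every explanation has $f\le f_0-3\delta^2/8$.

Since $f\le2$, equation (7) shows that the maximum number of votes is at least $Z(f_0-0.15\,\delta^2)$ in the first case and at most $Z(f_0-0.35\,\delta^2)$ in the second. Compute a rational number strictly between these two bounds, and let $k$ be its integer part. This is a many-one reduction to MFE-Votes.

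The votes of a given explanation are computed in polynomial time by multiplying the matrices. A solver for MFE therefore decides Partition as well. □
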